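# A MAXIMUM PRINCIPLE WITH NONADDITIVE LIPSCHITZ FUNCTIONALS FOR TRILEVEL DYNAMIC OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shao (1999) proved an Euler–Lagrange inclusion for control problems whose constraints contain Lipschitz functionals on $L^1$ that need not be integrals. We show that the multipliers can be chosen to satisfy a Weierstrass maximum condition as well. We allow Lipschitz dynamics, closed unbounded control sets, and finitely many Lipschitz functionals on $C\times L^1$ constrained to any closed set. The functionals enter through a gradient defined by random needle variations, which projects onto Clarke's gradient. As an application we obtain a Fritz John maximum principle for trilevel problems whose followers have compact Lipschitz velocity sets, compact initial sets and free terminal states. If the followers are allowed a tolerance, its multipliers can be taken normal at global minimizers for almost every tolerance.

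*Key Words and Phrases:* trilevel dynamic optimization, nonsmooth maximum principle, nonadditive functionals, needle variations, value function.

## 1. Introduction

We study a hierarchy of players $0,1,\dots,k$ with controls $u=(u_0,\dots,u_k)\in L^1$ and absolutely continuous states $x=(x_0,\dots,x_k)$. The problem of player $i$ is

$$\begin{array}{lll}P_i:&\textit{Minimize}:&\mathcal J_i=\int_0^1G_i(t,x_i,u)\,dt+g_i(x_i(1))\\ &\textit{subject to}:&\dot x_i=\varphi_i(t,x_i,u),\quad u_i(t)\in U_i(t)\ \ a.e.,\quad x_i(0)\in C_i.\end{array}$$

For a follower $i\ge1$, the only controls appearing in $\varphi_i$ and $G_i$ are $u_i$ and the earlier controls $u^i=(u_0,\dots,u_{i-1})$, which he takes as given. The leader minimizes $\mathcal J_0$ over all processes in which every follower responds optimally. The case $k=2$ is the trilevel problem $(TDOP)$ of Shao (1999).

Let $V_i(u^i)$ be the optimal value of $P_i$. The hierarchy is then the case $\sigma=0$ of

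$$\begin{array}{lll}P(\sigma):&\textit{Minimize}:&\mathcal J_0\\ &\textit{subject to}:&\text{the constraints of }P_0,\dots,P_k,\\ &&\mathcal J_i-V_i(u^i)\le\sigma\quad(i=1,\dots,k).\end{array}$$

For $\sigma>0$ the followers accept $\sigma$-optimal responses. In general the $V_i$ are nonsmooth and *nonadditive*, that is, not integrals of functions of $(t,u(t))$.

For problems without nonadditive terms, de Pinho and Vinter (1995) proved an Euler–Lagrange inclusion in the joint variable $(x,u)$. Clarke and de Pinho (2009) added the Weierstrass condition, and Biswas and de Pinho (2013) included state constraints. Ioffe (2019) gives a recent treatment of the classical form of the nonsmooth principle.

In Ye (1997), Ye and Zhu (1997) and Shao (1999), nonadditive terms enter through generalized gradients, which do not describe large changes of the control on small sets. Shao's main result, his Theorem 2.1, allows arbitrary Lipschitz functionals on $L^1$. It has no maximum condition, although his notion of minimizer permits needle variations. Later work treats special lower levels; see Mehlitz and Wachsmuth (2019) and El Idrissi et al. (2024).

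Theorem 2.1 below contains Shao's conditions under weaker hypotheses and adds the maximum condition for the same multipliers. We know of no published maximum condition for general Lipschitz functionals on $L^1$. The main step is to assign to each such functional a set of nonlinear *integrands* that can be subtracted from the Hamiltonian. Section 3 bounds these integrands, for a value function, by averages of the follower's maximized Hamiltonian. Section 4 treats $P(\sigma)$, and Section 5 contains the main proof and an example.

Several tools are borrowed. Ekeland's principle, exact penalties and generic calmness are used as in Clarke (1983), and mollification as in Warga (1975). Needles spread over the whole interval are classical (Li and Yong (1995)). Averaging a nonadditive function over independent choices recalls the multilinear extension of Owen (1972). Measures on an opponent's responses occur in Warga's adverse control theory; see Palladino (2019).

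## 2. Nonsmooth Optimal Control Problem

Let $X=C([0,1],R^m)\times L^1([0,1],R^n)$, with norm $\|x\|_\infty+\|u\|_1$. Consider

$$\begin{array}{lll}(NOCP):&\textit{Minimize}:&J_0(x,u)\\ &\textit{subject to}:&\dot x=\Phi(t,x,u),\quad u(t)\in U(t)\ \ a.e.,\\ &&(J_1,\dots,J_k)(x,u)\in Q,\end{array}$$

where

$$J_i(x,u)=\int_0^1L_i(t,x,u)\,dt+\Psi_i(x,u).$$

We write $J,L,\Psi$ for the vectors with components $0,\dots,k$. A pair in $AC\times L^1$ is admissible if it satisfies the constraints and $L$ is integrable along it. Local minimizers are understood in the norm of $X$.

The symbols $\partial$ and $N$ denote Clarke's gradient and normal cone, and $N^L$ is the limiting normal cone. For the measurable selections used below, see Rockafellar and Wets (1998), Chapter 14.

### 2.1. Necessary conditions

At an admissible $z_*=(x_*,u_*)$ we assume the following.

**(A1):** $Q\subset R^k$ is closed, and $U$ is measurable with closed values.

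**(A2):** $F=(\Phi,L)$ is measurable in $t$. There are $r_0>0$ and, for each $R>0$, a function $\kappa_R\in L^1$ such that $F(t,\cdot,\cdot)$ is $\kappa_R(t)$-Lipschitz on $B(x_*(t),r_0)\times B(u_*(t),R)$.

**(A3):** $\Psi$ is Lipschitz near $z_*$ in $X$.

A *variation* is a triple $\xi=(y,w,\mu)$, where $(y,w)\in X$ and $\mu=\sum_j\theta_j\delta_{d_j}$ is a finitely supported nonnegative measure on $L^1([0,1],R^n)$. Variations form a convex cone. Put $|\xi|=\|(y,w)\|+\sum_j\theta_j\|d_j\|_1$.

Divide $[0,1]$ into $2^N$ equal cells $I$. For $\epsilon>0$, let $P_{I,j}$ be independent Poisson variables with means $\epsilon\theta_j$, and set

$$Y=\sum_{I,j}P_{I,j}1_Id_j,\qquad Z=(\epsilon y,\ \epsilon w+Y).$$

Thus the jump $d_j$ is made on a random, finely spread set of measure about $\epsilon\theta_j$. For a Lipschitz function $f:X\to R$, define

$$f^\bullet(z;\xi)=\lim_{r\downarrow0}\ \limsup_{\epsilon\downarrow0}\ \limsup_{N\to\infty}\ \sup_{\|z'-z\|<r}\frac{\mathsf Ef(z'+Z)-f(z')}{\epsilon}.$$

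By Lemma 2.2 (ii), this depends only on the values of $f$ near $z$. A function that is only Lipschitz near $z$ is replaced by any Lipschitz extension from a neighborhood of $z$.

The dual objects are triples $\gamma=(b,\zeta,\ell)$. Here $b$ is an $R^m$-valued measure on $[0,1]$ and $\zeta\in L^\infty$. The integrand $\ell(t,d)$ is measurable in $t$, Lipschitz in $d\in R^n$ uniformly in $t$, and satisfies $\ell(t,0)=0$. Put

$$\langle\gamma,\xi\rangle=\int y\,db+\int_0^1\zeta w\,dt+\sum_j\theta_j\int_0^1\ell(t,d_j(t))\,dt.$$

The *needle gradient* of $f$ at $z$ is

$$\partial^\bullet f(z)=\{\gamma:\ \langle\gamma,\xi\rangle\le f^\bullet(z;\xi)\text{ for every variation }\xi\}.$$

Finally, let $H(t,x,u,p,\lambda)=p\cdot\Phi-\lambda\cdot L$, and let $[t]$ stand for $(t,x_*(t),u_*(t),p(t),\lambda)$.

**THEOREM 2.1.** *Let $z_*$ be a local minimizer for (NOCP), and assume (A1)–(A3). Then there are $\lambda\in R^{k+1}$, $\alpha\in L^1$ and $(b,\zeta,\ell)\in\partial^\bullet(\lambda\cdot\Psi)(z_*)$ such that*

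$$|\lambda|=1,\qquad\lambda_0\ge0,\qquad(\lambda_1,\dots,\lambda_k)\in N^L_Q\big((J_1,\dots,J_k)(z_*)\big),\tag{2.1}$$

$$\int_0^1\alpha\,dt=b([0,1]).\tag{2.2}$$

*Moreover, with $p(t)=\int_t^1\alpha\,ds-b((t,1])$, for almost every $t$,*

$$(\alpha(t),\zeta(t))\in\partial_{(x,u)}H[t]-\{0\}\times N_{U(t)}(u_*(t)),\tag{2.3}$$

$$H(t,x_*(t),u,p(t),\lambda)-\ell(t,u-u_*(t))\le H[t]\qquad\text{for all }u\in U(t).\tag{2.4}$$

The proof is in Section 5.

**REMARK.** (i) Shao's problem has $\Psi_i=h_i(x(1))-\Lambda_i(u)$ with $\Lambda_0=0$. We add the coordinates of $x(0)$ as further functionals and take $Q=(-\infty,0]^k\times C$. His hypotheses imply (A1)–(A3).

By Proposition 2.3 (i), $\zeta\in-\sum\lambda_i\partial\Lambda_i(u_*)$ and $b$ is carried by $\{0,1\}$. Hence $p$, taken left continuous at $1$, is absolutely continuous, and

$$\dot p=-\alpha,\qquad p(0)=b(\{0\})\in N^L_C(x_*(0)),\qquad-p(1)\in\sum_{i=0}^k\lambda_i\partial h_i(x_*(1)).$$

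If $\lambda_0,\dots,\lambda_k$ all vanished, Gronwall's inequality would give $p=0$. The multiplier $p(0)$ of $x(0)$ would then vanish too, contrary to (2.1).

We thus recover Shao's four conditions, with the sums over $L_i$ and $h_i$ starting at $i=0$ as intended there. His normality criterion uses only those conditions and still applies. Condition (2.4) is additional. We also drop the differentiability of $\Phi$ and the integrable bound on $U$, and admit equality, endpoint and pure state constraints.

(ii) If $\Psi$ depends only on the endpoints of $x$, then $\ell\le0$ and we obtain the Euler and Weierstrass conditions of Clarke and de Pinho (2009). Nothing new is claimed in that case.

(iii) One cannot replace $\ell(t,d)$ by a function linear in $d$. Take $U=[-1,1]$, $\Phi=0$, $L_0=-|u|$, $\Psi_0=\|u\|_1$ and $u_*=0$, with no constraints.

### 2.2. Properties of the needle gradient

We use two standard facts.

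**(M)** Let $A$ be compact and convex, and let $B$ be convex. If a real function on $A\times B$ is continuous and affine on $A$ and convex on $B$, then $\max_A\inf_B=\inf_B\max_A$ (Fan (1953)).

**(C)** Let $f_\nu\to f$ weakly in $L^1$, and let the sets $A(t)$ be closed and convex. If $\operatorname{dist}(f_\nu(t),A(t))\to0$ a.e., then $f(t)\in A(t)$ a.e. This follows from Mazur's theorem.

Let $T_j$ be the union of the cells in which $P_{I,j}=1$ and all other counts vanish. Let $T_*$ be the union of the cells with total count at least two. The probability $\varpi_j$ that a given cell lies in $T_j$ is $\epsilon\theta_j\exp(-\epsilon\sum_l\theta_l)=\epsilon\theta_j+O(\epsilon^2)$.

**LEMMA 2.2.** *Fix a variation $\xi$.*

*(i) Uniformly in $N$, we have $\mathsf E\|Z\|\le\epsilon|\xi|$ and $\mathsf E\|1_{T_*}Y\|_1=O(\epsilon^2)$.*

*(ii) If $f$ is Lipschitz, then $\sup_z\operatorname{Var}f(z+Z)\to0$ as $N\to\infty$. In particular, $\mathsf E[\|Z\|;\|Z\|\ge r]\to0$ when $\epsilon|\xi|<r$.*

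*(iii) If $\mathcal F\subset L^1$ is compact, then $\mathsf E\sup_{h\in\mathcal F}\left|\int_{T_j}h-\varpi_j\int_0^1h\right|\to0$ as $N\to\infty$.*

PROOF. Part (i) is immediate from the Poisson law.

For (ii), the Efron–Stein inequality bounds the variance by half the sum of the mean square changes caused by resampling one variable (Boucheron et al. (2013), Theorem 3.1). If $f$ is $K$-Lipschitz, this gives

$$\operatorname{Var}f(z+Z)\le K^2\epsilon\sum_{I,j}\theta_j\|1_Id_j\|_1^2.$$

The right side tends to zero because $\max_I\|1_Id_j\|_1\to0$. Taking the norm for $f$ gives the second assertion.

For a single $h$ in (iii), the variance is at most $\sum_I\|1_Ih\|_1^2\to0$. Finite nets in $\mathcal F$ give the general case. □

Let $\mathcal G_K$ be the set of $\gamma$ for which $\|b\|$, $\|\zeta\|_\infty$ and the Lipschitz constant of $\ell$ are at most $K$. Give it the topology of convergence of every $\langle\gamma,\xi\rangle$. Rational simple functions are dense in $L^1$, so this is weak* convergence of $b$, $\zeta$ and each $\ell(\cdot,d)$ with $d$ rational. The Lipschitz inequalities survive such limits. Hence $\mathcal G_K$ is convex, compact and metrizable.

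**PROPOSITION 2.3.** *Let $f:X\to R$ be $K$-Lipschitz.*

*(i) The set $\partial^\bullet f(z)\cap\mathcal G_K$ is nonempty, compact and convex, and the maximum of $\langle\cdot,\xi\rangle$ on it is $f^\bullet(z;\xi)$. The projection of $\partial^\bullet f(z)$ on $(b,\zeta)$ is $\partial f(z)$.*

*(ii) The quantity $f^\bullet(z;\xi)$ is upper semicontinuous in $z$, sublinear in $f$, and bounded in modulus by $K|\xi|$.*

*(iii) If $\Psi:X\to R^l$ and $g:R^l\to R$ are Lipschitz, then*

$$(g\circ\Psi)^\bullet(z;\xi)\le\max_{a\in\partial g(\Psi(z))}(a\cdot\Psi)^\bullet(z;\xi).$$

*(iv) Let $\Gamma$ be a nonempty compact convex subset of some $\mathcal G_{K'}$, with $f^\bullet(z;\xi)\le\max_\Gamma\langle\cdot,\xi\rangle$ for all $\xi$. Then for each $(b,\zeta,\ell)\in\partial^\bullet f(z)$ there is $(b,\zeta,\ell')\in\Gamma$ with $\ell\le\ell'$.*

*(v) Let $f(x,u)=h(x)+\int_0^1\psi(t,u)\,dt$, with $\psi$ measurable in $t$ and uniformly Lipschitz in $u$. Then every element of $\partial^\bullet f(x,u)$ satisfies $\ell(t,d)\le\psi(t,u(t)+d)-\psi(t,u(t))$.*

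Since (2.4) remains true when $\ell$ is increased, upper bounds on $\ell$ are what applications need.

PROOF. Part (ii) follows from the definition.

(i) The function $f^\bullet(z;\cdot)$ is positively homogeneous. The increment for $\xi+\xi'$ has the law of $Z+Z'$, where $Z$ and $Z'$ are independent increments for $\xi$ and $\xi'$. Write

$$f(z'+Z+Z')-f(z')=[f(z'+Z)-f(z')]+[f(z'+Z+Z')-f(z'+Z)].$$

Given $Z$, the mean of the last bracket is at most $K\epsilon|\xi'|$ in modulus. When $\|Z\|<r$, its base point is within $2r$ of $z$, and for small $\epsilon$ this event has probability tending to one as $N\to\infty$. So $f^\bullet(z;\cdot)$ is subadditive.

We next claim that

$$f^\bullet(z;\xi)-f^\bullet(z;\xi')\le\max_{\gamma\in\mathcal G_K}\big(\langle\gamma,\xi\rangle-\langle\gamma,\xi'\rangle\big).\tag{2.5}$$

Both sides are continuous in the jumps $d_j,d'_j\in L^1$, as is seen on the left by keeping the same Poisson variables. We may therefore assume that all jumps are constant on the cells $I$ of one dyadic partition. Adding zero jumps, we may also give $\mu$ and $\mu'$ equal mass.

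On each $I$, the values of the jumps define measures $\mu_I,\mu_I'$ on $R^n$. Kantorovich–Rubinstein duality gives a coupling $\pi_I$ of these measures and a 1-Lipschitz function $\ell_I$ with $\ell_I(0)=0$ and

$$\int|d-d'|\,d\pi_I=\int\ell_I\,d(\mu_I-\mu'_I).$$

Independently on each finer cell inside $I$, sum the points of a Poisson process on $R^n\times R^n$ with intensity $\epsilon\pi_I$. The two components realize $Y$ and $Y'$, and

$$\epsilon^{-1}\mathsf E\|Z-Z'\|\le\|(y-y',w-w')\|+\sum_I|I|\int\ell_I\,d(\mu_I-\mu_I').$$

The right side equals $\langle\gamma,\xi\rangle-\langle\gamma,\xi'\rangle$ for some $\gamma\in\mathcal G_1$. This proves (2.5).

Now fix $\xi$. By (2.5) and (M), there is $\gamma\in\mathcal G_K$ such that

$$f^\bullet(z;\xi')-\langle\gamma,\xi'\rangle\ge f^\bullet(z;\xi)-\langle\gamma,\xi\rangle\qquad\text{for all }\xi'.$$

By homogeneity the left side is nonnegative, so $\gamma\in\partial^\bullet f(z)$. Taking $\xi'=0$ gives $\langle\gamma,\xi\rangle=f^\bullet(z;\xi)$. Compactness and convexity are clear. For $\mu=0$, $f^\bullet$ is Clarke's directional derivative, which gives the assertion on the projection.

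(iii) By Lemma 2.2 (ii), we may replace $\mathsf Eg(\Psi(z'+Z))$ by $g(\mathsf E\Psi(z'+Z))$. By Lebourg's mean value theorem, the increment is then $a\cdot(\mathsf E\Psi(z'+Z)-\Psi(z'))$, with $a$ a generalized gradient at an intermediate point. For small $r$ and $\epsilon$, this $a$ is within $2\eta$ of a fixed finite $\eta$-net of $\partial g(\Psi(z))$. Take the limits, and then let $\eta\to0$.

(iv) Given $\gamma\in\partial^\bullet f(z)$, (M) yields $\gamma'\in\Gamma$ with $\langle\gamma'-\gamma,\xi\rangle\ge0$ for all $\xi$. Test with the variations $\pm(y,w,0)$, and with jumps $1_Ad$ for measurable $A$ and rational $d$.

(v) Lemma 2.2 (i) gives $f^\bullet((x,u);(0,0,\delta_d))=\int[\psi(t,u+d)-\psi(t,u)]\,dt$. Test with the same jumps. □

## 3. Value Function

Consider a single follower, with control $v$ and parameter $u$:

$$V(u)=\inf\Big\{\int_0^1G(t,y,u,v)\,dt+g(y(1)):\ \dot y=\varphi(t,y,u,v),\ v(t)\in U(t),\ y(0)\in C\Big\}.$$

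Put

$$\varphi^\dagger(t,y,u)=(\varphi,G)(t,y,u,U(t)),\qquad\mathcal H(t,y,q,u)=\max_{v\in U(t)}(q\cdot\varphi-G).$$

**(B):** $U$ is measurable with closed values, and $(\varphi,G)$ is measurable in $t$ and continuous in $(y,u,v)$. The sets $\varphi^\dagger$ are nonempty, compact, and Hausdorff Lipschitz in $(y,u)$ uniformly in $t$. The sets $\varphi^\dagger(t,0,0)$ are integrably bounded. The set $C$ is nonempty and compact, and $g$ is locally Lipschitz.

By Filippov's theorems and the relaxation theorem (Vinter (2000), Chapter 2), $V$ is Lipschitz on bounded subsets of $L^1$. Moreover, $V(u)$ is the attained minimum of $g(y(1))+y^0(1)$ subject to

$$(\dot y,\dot y^0)\in\operatorname{co}\varphi^\dagger(t,y,u(t)),\qquad y(0)\in C,\quad y^0(0)=0.\tag{3.1}$$

Let $\hat\partial_{(y,q)}\mathcal H$ and $\hat\partial_u\mathcal H$ be the projections of $\partial_{(y,q,u)}\mathcal H$. They contain the partial gradients. They equal them when the partial gradients are upper semicontinuous, as Shao assumes.

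Let $S=S(u_*)$ be the set of pairs of arcs $s=(y,q)$ such that $y$ is optimal for (3.1) at $u_*$ and

$$(-\dot q,\dot y)\in\hat\partial_{(y,q)}\mathcal H(t,y,q,u_*)\ \ a.e.,\qquad q(0)\in N^L_C(y(0)),\quad-q(1)\in\partial g(y(1)).$$

A subscript $s$ means evaluation along these arcs, so $\mathcal H_s(t,u)=\mathcal H(t,y(t),q(t),u)$.

We shall use the Hamiltonian necessary condition (Vinter (2000), Chapter 7) in the following form. Suppose an arc is a strong local minimizer of a locally Lipschitz terminal cost, with closed initial set and free terminal state. Suppose the differential inclusion has compact convex values, is measurable in $t$, and is integrably bounded and integrably Lipschitz near the arc. Then there is a costate satisfying Clarke's Hamiltonian inclusion and the two boundary conditions displayed above.

**LEMMA 3.1.** *Under (B), $S$ is nonempty and compact in the uniform norm. There is a function $\omega$, with $\omega(r)\to0$ as $r\downarrow0$, having the following property. If $u',u''$ are within $2r$ of $u_*$ in $L^1$, then some pair of arcs $s$ with $\operatorname{dist}(s,S)\le\omega(r)$ satisfies*

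$$V(u')-V(u'')\le\int_0^1[\mathcal H_s(t,u'')-\mathcal H_s(t,u')]\,dt.\tag{3.2}$$

PROOF. For $\tau\in[0,1]$, let $W(\tau)$ be the value of (3.1) with velocity set

$$(1-\tau)\operatorname{co}\varphi^\dagger(t,y,u')+\tau\operatorname{co}\varphi^\dagger(t,y,u'').$$

By Filippov's theorem, $W$ is Lipschitz with constant $O(\|u'-u''\|_1)$. So it has a point of differentiability $\tau\in(0,1)$ with $W'(\tau)\le V(u'')-V(u')$. Choose a $C^1$ function $\chi$ such that $W-\chi$ has a local minimum at $\tau$ (Rockafellar and Wets (1998), Proposition 8.5).

Treat $\tau$ as a constant state with free initial value, and subtract $\chi(\tau)$ from the cost. An optimal trajectory for $W(\tau)$ is a local minimizer of this problem. In the Hamiltonian condition, the costate of $y^0$ is $-1$. The costate $q$ of $y$ satisfies the boundary conditions and

$$(-\dot q,\dot y)\in(1-\tau)\hat\partial_{(y,q)}\mathcal H(t,y,q,u')+\tau\hat\partial_{(y,q)}\mathcal H(t,y,q,u'').$$

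The costate of $\tau$ runs from $0$ to $\chi'(\tau)=W'(\tau)$, with derivative $\mathcal H_s(t,u')-\mathcal H_s(t,u'')$. This proves (3.2).

Now let $u',u''\to u_*$ in $L^1$. Along a subsequence the convergence is dominated and holds a.e. The states are bounded, their derivatives have a common integrable bound, and $|\dot q|\le M(1+|q|)$. Thus $(y,y^0,q)$ has a uniformly convergent subsequence whose derivatives converge weakly.

By (C), the limit satisfies (3.1) and the Hamiltonian inclusion at $u_*$. The boundary conditions pass to the limit, and the limiting cost is $\lim W(\tau)=V(u_*)$. So the limit lies in $S$. This shows that $S$ is nonempty and that $\omega$ exists. The same argument proves that $S$ is compact. □

Let $\Gamma(u_*)$ be the set of pairs $(\zeta,\ell)$ for which there is a Borel probability measure $\pi$ on $S$ with

$$\zeta(t)\in\int_S\hat\partial_u\mathcal H_s(t,u_*(t))\,d\pi,\qquad\ell(t,d)=\int_S[\mathcal H_s(t,u_*(t)+d)-\mathcal H_s(t,u_*(t))]\,d\pi.$$

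The integral of sets is defined by integrating their support functions. Since $V$ depends only on the control, we omit the first component of $\xi$ and $\gamma$.

**THEOREM 3.2.** *Under (B), $\Gamma(u_*)$ is compact and convex, and*

$$(-V)^\bullet(u_*;\xi)\le\max_{\gamma\in\Gamma(u_*)}\langle\gamma,\xi\rangle\qquad\text{for every }\xi=(w,\mu).$$

PROOF. Put $a(s,w)=\int_0^1\max\{\zeta\cdot w(t):\zeta\in\hat\partial_u\mathcal H_s(t,u_*(t))\}\,dt$. By Fatou's lemma it is upper semicontinuous in $s$. The condition on $\zeta$ says that $\int\zeta w\,dt\le\int a(s,w)\,d\pi$ for all $w\in L^1$, which is a closed convex condition on $(\zeta,\pi)$. Also, $\ell$ is continuous and affine in $\pi$. Hence $\Gamma(u_*)$ is compact and convex.

Write $\Delta_j\mathcal H_s=\mathcal H_s(t,u_*+d_j)-\mathcal H_s(t,u_*)$. Using Dirac measures $\pi$, we see that it suffices to bound $(-V)^\bullet(u_*;\xi)$ by

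$$A=\max_{s\in S}\Big\{a(s,w)+\sum_j\theta_j\int_0^1\Delta_j\mathcal H_s\,dt\Big\}.$$

Let $\|u'-u_*\|_1<r$. By Lemma 2.2 (ii), we may discard the outcomes with $\|Z\|\ge r$. For the others, take $s$ from Lemma 3.1 with $u''=u'+\epsilon w+Y$, and take $\hat s\in S$ within $\omega(r)$ of $s$.

The difference $\mathcal H_s(t,u'')-\mathcal H_s(t,u'+\epsilon w)$ vanishes on empty cells and is at most $M|Y|$ on $T_*$. On $T_j$ it differs from $\Delta_j\mathcal H_{\hat s}$ by at most

$$M(|u'-u_*|+\epsilon|w|)+\omega(r)h_j(t),$$

with a fixed $h_j\in L^1$. The family $\{\Delta_j\mathcal H_{\hat s}:\hat s\in S\}$ is compact in $L^1$, so Lemma 2.2 (iii) applies even though $\hat s$ depends on the outcome. Therefore (3.2) gives

$$\frac{V(u')-V(u'')}{\epsilon}\le\int_0^1\frac{\mathcal H_s(t,u'+\epsilon w)-\mathcal H_s(t,u')}{\epsilon}\,dt+\sum_j\theta_j\int_0^1\Delta_j\mathcal H_{\hat s}\,dt+\mathcal R,$$

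where $\mathcal R\ge0$ and $\limsup_N\sup_{u'}\mathsf E\mathcal R=O(r+\epsilon+\omega(r))$.

Consider any sequence of choices of $(u',s,\hat s)$ with $r,\epsilon\to0$. Along a subsequence, $u'\to u_*$ a.e., and $s,\hat s$ converge to the same element of $S$. The difference quotients are bounded by $M|w|$. By Fatou's lemma, the upper limit of the first two terms on the right is at most $A$. □

For $\mu=0$ this gives the estimate of Ye and Zhu (1997) that Shao uses, here with $C$ compact. Convexity of $\varphi^\dagger$ and semicontinuity of the partial gradients have not been assumed.

## 4. Optimality Conditions for (TDOP)

We return to $P(\sigma)$, with any number $k$ of followers. Put $U=\prod_iU_i$ and

$$H=\sum_{i=0}^k(p_i\cdot\varphi_i-\lambda_iG_i).$$

Let $\mathcal H^i$, $S_i$ and $\Gamma_i$ be the objects of Section 3 for follower $i$ at the parameter $u^i_*$. We regard $\mathcal H^i$ as a function of the whole control $u$.

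Call follower $i$ *convex in the state* if

$$\varphi_i=A_i(t)x_i+\beta_i(t,u),\qquad G_i=G_i'(t,x_i)+G_i''(t,u),$$

with $G_i'(t,\cdot)$, $g_i$ and $C_i$ convex. No convexity is required in the controls or of the sets $U_i(t)$.

**THEOREM 4.1.** *Let $\sigma\ge0$, and let $(x_*,u_*)$ be a local minimizer for $P(\sigma)$. Assume (A2) for $(\varphi_i,G_i)_{0\le i\le k}$ and (B) for every follower. Let $C_0$ be closed, $U_0$ measurable with closed values, and $g_0$ locally Lipschitz.*

*(i) There are $\lambda_i\ge0$ with $\sum_{i=0}^k\lambda_i=1$, an arc $p\in AC$, a function $\zeta\in L^\infty$ and probability measures $\pi_i$ on $S_i$ such that*

$$(-\dot p,\zeta)\in\partial_{(x,u)}H[t]-\{0\}\times N_{U(t)}(u_*(t)),\qquad\zeta\in\sum_{i=1}^k\lambda_i\int_{S_i}\hat\partial_u\mathcal H^i_s(t,u_*(t))\,d\pi_i\quad a.e.,$$

$$p_i(0)\in N^L_{C_i}(x_{*i}(0)),\qquad-p_i(1)\in\lambda_i\partial g_i(x_{*i}(1))\qquad(0\le i\le k),$$

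$$\lambda_i\big(\mathcal J_i(x_*,u_*)-V_i(u^i_*)-\sigma\big)=0\qquad(1\le i\le k).$$

*Moreover, for almost every $t$, the point $u_*(t)$ maximizes over $U(t)$ the function*

$$u\mapsto H(t,x_*(t),u,p(t),\lambda)-\sum_{i=1}^k\lambda_i\int_{S_i}\mathcal H^i_s(t,u)\,d\pi_i(s).\tag{4.1}$$

*(ii) If $\sigma>0$ and every follower is convex in the state, then all such multipliers have $\lambda_0>0$.*

*(iii) Let $\mathcal V(\sigma)$ be the infimum of $P(\sigma)$. Suppose that the minimizer is global and that, for some $M$, $\mathcal V(\sigma+\tau)\ge\mathcal V(\sigma)-M\tau$ for all small $\tau\ge0$. Then one can take $\lambda_0>0$. This inequality holds for almost every $\sigma$ at which $\mathcal V$ is finite.*

PROOF. (i) Apply Theorem 2.1 as in Remark (i). Here $\lambda\cdot\Psi=h(x)-\sum\lambda_iV_i$, where $h$ depends only on the endpoints. By sublinearity and Theorem 3.2, Proposition 2.3 (iv) applies with $\Gamma=\partial h(x_*)\times\sum\lambda_i\Gamma_i$. This gives the measures $\pi_i$, and (2.4) implies (4.1).

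(ii) If $\lambda_j=0$, then $p_j(1)=0$ and $|\dot p_j|\le\kappa_1|p_j|$, so $p_j=0$. Suppose that $\lambda_0=0$, and let $i$ be the largest index with $\lambda_i>0$. Put $q=p_i/\lambda_i$.

The only part of (4.1) that depends on $u_i$ is then $\lambda_i(q\cdot\beta_i-G_i'')$. So $u_{*i}(t)$ maximizes this expression. Also $\dot q+A_i^{\top}q\in\partial G_i'(t,x_{*i})$. For any process of follower $i$ with parameter $u_*^i$, put $e=x_i-x_{*i}$. The two relations and convexity show that its cost exceeds the reference cost by at least

$$\int_0^1\frac{d}{dt}(q\cdot e)\,dt-q(1)\cdot e(1)=-q(0)\cdot e(0)\ge0.$$

Hence $\mathcal J_i(x_*,u_*)=V_i(u_*^i)$. This gives $\lambda_i\sigma=0$, a contradiction.

(iii) Add a constant state $\tau$ with $\tau(0)\ge0$. The given process with $\tau=0$ locally minimizes $\mathcal J_0+M\tau(1)$ subject to $\mathcal J_i-V_i-\tau(1)\le\sigma$. Repeat the proof of (i). The costate of $\tau$ is a nonpositive constant equal to $\sum_{i\ge1}\lambda_i-M\lambda_0$, so $\lambda_0>0$. Finally, $\mathcal V$ is monotone, and hence differentiable almost everywhere on the interval where it is finite. □

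**REMARK.** For $\sigma=0$, every admissible process minimizes $\mathcal J_1-V_1$. Under the same hypotheses on the data, it therefore satisfies (i) with $\lambda_0=0$. This familiar degeneracy also affects Shao's Theorem 4.1, and it is the reason for calmness assumptions such as that of Ye (1997). We do not remove it. At $\sigma=0$ the informative statement is the normal form, which we obtain under the calmness inequality in (iii).

## 5. Proof of Theorem 2.1

Extend $\Psi$ from a neighborhood of $z_*$ to a $K$-Lipschitz map on $X$. Put $D=(-\infty,J_0(z_*)]\times Q$ and $\mathbf e=(1,0,\dots,0)$. Fix $R\ge1$ and let

$$U_R(t)=U(t)\cap B(u_*(t),R),\qquad\kappa=1+\kappa_{R+2},$$

where balls are closed.

For a pair $e=(c,u)$ of initial state and control, put $\|e\|_\kappa=|c|+\int\kappa|u|\,dt$. Let $e_*=(x_*(0),u_*)$, and define the complete metric spaces

$$\mathcal E=\{e:\|e-e_*\|_\kappa\le r,\ |u(t)-u_*(t)|\le R+1\ a.e.\},\qquad\mathcal E_0=\{e\in\mathcal E:u(t)\in U_R(t)\ a.e.\}.$$

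Let $F^\rho$ be a mollification of $F$ in $(x,u)$ with radius $\rho\le r$, and let $F^0=F$. For small $r$, on $B(x_*(t),r_0/2)\times B(u_*(t),R+1)$ the function $F^\rho$ is $\kappa(t)$-Lipschitz and $|F^\rho-F|\le\rho\kappa$. For $\rho>0$ its second derivatives are $O(\kappa/\rho)$.

By Gronwall's inequality, for small $r$ each $e\in\mathcal E$ has a state for $\Phi^\rho$ within $O(\|e-e_*\|_\kappa+\rho)$ of $x_*$. The resulting vector of functionals $J^\rho(e)$ is $M_1$-Lipschitz on $\mathcal E$, and $|J^\rho-J|\le M_1\rho$, with $M_1$ independent of $\rho$. By local minimality, we may also assume that

$$J(e)+\tau\mathbf e\notin D\qquad(e\in\mathcal E_0,\ \tau>0).\tag{5.1}$$

**LEMMA 5.1.** *For every small $\eta>0$ there are $\rho\in(0,\eta)$, a point $\bar e\in\mathcal E_0$ within $2\eta$ of $e_*$, and a unit proximal normal $\lambda$ to $D$ at a point within $O(\eta)$ of $J(e_*)$, such that $\bar e$ locally minimizes on $\mathcal E$ the function*

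$$\lambda\cdot J^\rho(e)+3\eta\|e-\bar e\|_\kappa+M_2\int_0^1\kappa\operatorname{dist}(u(t),U_R(t))\,dt,\qquad M_2=M_1+3.\tag{5.2}$$

PROOF. The function $\Theta(e)=\operatorname{dist}(J(e)+\eta^2\mathbf e,D)$ is positive on $\mathcal E_0$ by (5.1), and $\Theta(e_*)\le\eta^2$. Ekeland's principle gives $e_1$ within $\eta$ of $e_*$, with $\Theta(e_1)\le\eta^2$, which minimizes $\Theta+\eta\|\cdot-e_1\|_\kappa$ on $\mathcal E_0$.

Let $\lambda$ be the unit vector pointing to $J(e_1)+\eta^2\mathbf e$ from a nearest point of $D$. Then

$$\Theta(e)\le\Theta(e_1)+\lambda\cdot(J(e)-J(e_1))+\frac{|J(e)-J(e_1)|^2}{2\Theta(e_1)}.$$

Hence $e_1$ minimizes $\lambda\cdot J+2\eta\|\cdot-e_1\|_\kappa$ on a closed ball of $\mathcal E_0$ with center $e_1$ and some radius $r_1\le\eta$.

Choose $\rho\in(0,\eta)$ with $4M_1\rho\le\eta r_1$. Apply Ekeland's principle on this ball to $\lambda\cdot J^\rho+2\eta\|\cdot-e_1\|_\kappa$. With the triangle inequality, it gives $\bar e$ within $r_1/2$ of $e_1$ which minimizes $\lambda\cdot J^\rho+3\eta\|\cdot-\bar e\|_\kappa$ on the ball.

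This function is $M_2$-Lipschitz. Comparing a control with a measurable nearest point in $U_R(t)$ gives (5.2). □

Fix these objects, and let $\bar z=(\bar x,\bar u)$ be the process of $\bar e$ for $\Phi^\rho$. Take $c\in R^m$, $w\in L^\infty$ and $\mu=\sum\theta_j\delta_{d_j}$, where $\bar u(t)+d_j(t)\in U_R(t)$ a.e. Such triples form a convex cone.

Write $\Delta_jF=F^\rho(t,\bar x,\bar u+d_j)-F^\rho(t,\bar x,\bar u)$. Define $y$ and $F'=(\Phi',L')$ by

$$F'=F^\rho_xy+F^\rho_uw+\sum_j\theta_j\Delta_jF,\qquad\dot y=\Phi',\quad y(0)=c,$$

with derivatives taken along $\bar z$. Put $\xi=(y,w,\mu)$. Let $\mathcal N$ be the set of measurable selections $\nu(t)\in\partial\operatorname{dist}(\cdot,U_R(t))(\bar u(t))$. It is convex and weak* compact in $L^\infty$.

**LEMMA 5.2.** *For every such triple,*

$$0\le\int\lambda\cdot L'\,dt+(\lambda\cdot\Psi)^\bullet(\bar z;\xi)+M_2\max_{\nu\in\mathcal N}\int\kappa\nu w\,dt+3\eta\Big(|c|+\int\kappa|w|\,dt+\sum_j\theta_j\int\kappa|d_j|\,dt\Big).\tag{5.3}$$

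PROOF. Let $u^\epsilon$ equal $\bar u+d_j$ on $T_j$ and $\bar u+\epsilon w$ elsewhere. By Lemma 2.2 (i), the distance from $(\bar x+\epsilon y,u^\epsilon)$ to $\bar z+Z$ has mean $O(\epsilon^2)$. For small $\epsilon$ it is therefore at most $\epsilon^{3/2}$ with probability at least $1/2$, for every $N$.

By Lemma 2.2 (ii) and (iii), for each small $\epsilon$ we can fix $N$ and an outcome that satisfies this bound and also

$$\lambda\cdot\Psi(\bar z+Z)-\lambda\cdot\Psi(\bar z)\le\epsilon(\lambda\cdot\Psi)^\bullet(\bar z;\xi)+o(\epsilon),\tag{5.4}$$

$$\sup_t\Big|\int_0^t(1_{T_j}-\epsilon\theta_j)h\,ds\Big|=O(\epsilon^2)\qquad\text{for all }j\text{ and }h=\Delta_jF,\ \kappa,\ \kappa|d_j|.\tag{5.5}$$

Put $e^\epsilon=(\bar x(0)+\epsilon c,u^\epsilon)$. By (5.5), $\|e^\epsilon-\bar e\|_\kappa$ is at most $\epsilon$ times the last bracket of (5.3), plus $O(\epsilon^2)$. In particular $e^\epsilon\in\mathcal E$ for small $\epsilon$.

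Consider the difference

$$F^\rho(t,\bar x+\epsilon y,u^\epsilon)-F^\rho(t,\bar x,\bar u)-\epsilon(F^\rho_xy+F^\rho_uw)-\sum_j1_{T_j}\Delta_jF.$$

It is $O(\epsilon\kappa)$ on $\bigcup_jT_j$ and $O(\epsilon^2\kappa)$ elsewhere, so its $L^1$ norm is $O(\epsilon^2)$. By (5.5) and Gronwall's inequality, the state of $e^\epsilon$ is $\bar x+\epsilon y+O(\epsilon^2)$. The integral part of $J^\rho$ changes by $\epsilon\int L'\,dt+O(\epsilon^2)$. The process is within $o(\epsilon)$ of $\bar z+Z$, so (5.4) bounds the change in $\lambda\cdot\Psi$.

The penalty integral in (5.2) is at most $\int\kappa\operatorname{dist}(\bar u+\epsilon w,U_R(t))\,dt$. By Fatou's lemma this is at most $\epsilon\max_{\mathcal N}\int\kappa\nu w\,dt+o(\epsilon)$. Insert $e^\epsilon$ in (5.2), divide the increment by $\epsilon$, and let $\epsilon\to0$. □

*Approximate multipliers.* Both $\xi$ and $L'$ depend additively and homogeneously on $(c,w,\mu)$. By Proposition 2.3 (i) and (M), there are

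$$\gamma=(b,\zeta,\ell)\in\partial^\bullet(\lambda\cdot\Psi)(\bar z)\cap\mathcal G_K,\qquad\nu\in\mathcal N,$$

such that (5.3) holds for all triples with its second and third terms replaced by $\langle\gamma,\xi\rangle+M_2\int\kappa\nu w\,dt$.

Let $H^\rho=p\cdot\Phi^\rho-\lambda\cdot L^\rho$, and solve the linear equation

$$p(t)=\int_t^1\alpha\,ds-b((t,1]),\qquad(\alpha,\beta)=\nabla_{(x,u)}H^\rho(t,\bar x,\bar u,p,\lambda).$$

Fubini's theorem gives $\int p\dot y\,dt=\int(y-c)(\alpha\,dt-db)$. Writing $\Delta_jH=p\cdot\Delta_j\Phi-\lambda\cdot\Delta_jL$, we obtain

$$\int\lambda\cdot L'\,dt+\int y\,db=c\cdot\Big(b([0,1])-\int\alpha\,dt\Big)-\int\beta w\,dt-\sum_j\theta_j\int\Delta_jH\,dt.$$

Varying $c$ and $w$ separately yields

$$\Big|b([0,1])-\int\alpha\,dt\Big|\le3\eta,\qquad|\beta-\zeta-M_2\kappa\nu|\le3\eta\kappa\quad a.e.\tag{5.6}$$

Varying $\mu$ shows that, for every measurable selection $a$ of $U_R$,

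$$\int\big[H^\rho(t,\bar x,a,p,\lambda)-H^\rho(t,\bar x,\bar u,p,\lambda)-\ell(t,a-\bar u)\big]dt\le6R\eta\|\kappa\|_1.\tag{5.7}$$

*The limit $\eta\to0$.* We have $\|b\|\le K$ and $|(\alpha,\beta)|\le\kappa(1+|p|)$, so $p$ is uniformly bounded by Gronwall's inequality. Along a subsequence:

- $\bar z\to z_*$ in $X$ and almost everywhere;
- $\lambda$ converges, and $\gamma$ converges in $\mathcal G_K$;
- $(\alpha,\beta)$ converges weakly in $L^1$, and $\nu$ converges weak* in $L^\infty$;
- the total variation measures $|b|$ converge weak*.

Then $p$ converges almost everywhere to the function defined by the limits of $\alpha$ and $b$.

The limit $\lambda$ is a unit vector of $N_D^L(J(z_*))$, which is (2.1). By Proposition 2.3 (ii), $(\lambda\cdot\Psi)^\bullet(z;\xi)$ is jointly upper semicontinuous in $(\lambda,z)$. So the limit $\gamma$ belongs to $\partial^\bullet(\lambda\cdot\Psi)(z_*)$.

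The gradient of $H^\rho$ is an average of gradients of $H$ at points within $\rho$. Upper semicontinuity of Clarke's gradient and (C) therefore give, in the limit,

$$(\alpha,\beta)(t)\in\partial_{(x,u)}H[t],\qquad\nu(t)\in\partial\operatorname{dist}(\cdot,U_R(t))(u_*(t))\subset N_{U(t)}(u_*(t)).$$

Now (5.6) gives (2.2) and $\beta-\zeta\in N_{U(t)}(u_*(t))$, which proves (2.3). By dominated convergence and convergence in $\mathcal G_K$, (5.7) becomes

$$\int_0^1\big[H(t,x_*,a,p,\lambda)-H[t]-\ell(t,a-u_*)\big]dt\le0\tag{5.8}$$

for every measurable selection $a$ of $U_R$.

*The limit $R\to\infty$.* The multipliers just obtained satisfy $\gamma\in\mathcal G_K$ and $|(\alpha,\beta)|\le\kappa_1(1+|p|)$. These bounds do not depend on $R$. Extract limits of $\lambda,\gamma,\alpha,\beta,p$ in the same way, and apply (C) to $(\alpha,\beta)$ and to $\beta-\zeta$. Conditions (2.1)–(2.3) persist, and (5.8) holds for every selection $a$ of $U$ with $a-u_*$ bounded.

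Finally, take measurable selections $a_l$ whose values are dense in $U(t)$. In (5.8), let $a=a_l$ on an arbitrary measurable set where $a_l-u_*$ is bounded, and $a=u_*$ elsewhere. This gives (2.4) at each $a_l(t)$ for almost every $t$. Continuity extends it to all of $U(t)$, and Theorem 2.1 is proved. □

**EXAMPLE 5.3.** Let $a\ge0$, $\Phi=0$ and $U=[-1,1]$. Minimize

$$a\int_0^1|u|\,dt-\Lambda(u),\qquad\Lambda(u)=\int_0^1\!\!\int_0^1|u(t)-u(s)|\,ds\,dt.$$

A constant state that bounds the cost from above puts this in Shao's form. Since $0\in\partial\Lambda(0)$, the control $u_*=0$ satisfies his conditions in normal form for every $a\ge0$.

Take $\xi=(0,0,\delta_d)$ and $\|u'\|_1<r$. For $t,s$ in different cells, adding $Y$ raises the mean of $|u'(t)-u'(s)|$ by at least

$$\epsilon e^{-2\epsilon}\big(|d(t)|+|d(s)|-4|u'(t)-u'(s)|\big)-O(\epsilon^2)\big(|d(t)|+|d(s)|\big).$$

Pairs in the same cell are negligible as $N\to\infty$. Integration gives $(-\Lambda)^\bullet(0;\xi)\le-2\|d\|_1$. So every element of $\partial^\bullet(-\Lambda)(0)$ has $\ell(t,d)\le-2|d|$, and (2.4) forces $a\ge2$.

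Conversely, $\Lambda(u)\le2\|u\|_1$, so $u_*=0$ is a global minimizer when $a\ge2$. Thus Theorem 2.1 accepts $u_*=0$ exactly when it is optimal.
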